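# Pickup and delivery with incompatibility constraints: from the minimal equation system to single-stop facets

Claude

*Autonomous unpublished manuscript*

*Keywords:* Pickup and delivery; Incompatibility; Minimal equation system; Facets; Stable set polytope

**Abstract.** Factorovich, Méndez-Díaz and Zabala gave a minimal equation system for the polytope of the single-vehicle pickup and delivery problem with incompatibilities. We extend their result from the polytope to faces defined by the load, the predecessor and the successor of one stop. For at least six requests and every incompatibility graph, we prove that under either of two combinatorial conditions such a face satisfies no new equations beyond those in the variables of that stop.

For a family of inequalities indexed by an arbitrary weight vector, we obtain the minimal equation system of the face explicitly; the zero vector gives the known system. For almost all graphs of any fixed density, every facet of the projection onto one stop is a facet of the whole polytope. We also determine which independent set incompatibility inequalities define facets other than variable bounds.

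## 1. Introduction

In the Pickup and Delivery Problem with Incompatibilities (PDPI), one vehicle serves $n$ transportation requests, and a graph $I$ lists the pairs of requests that may never be on board together. The problem was introduced by Factorovich, Méndez-Díaz and Zabala (2020), cited below as FMZ. Their Branch and Cut algorithm uses a model with arc variables and on-board variables.

The central polyhedral result of FMZ is a minimal equation system for the polytope of this model, together with its dimension (their Proposition 3 and Corollary 1). It does not describe any proper face, and their paper does not prove any inequality to be facet-defining.

We extend that result to *single-stop faces*. These are defined by inequalities in the $O(n)$ variables that record the load at one stop and the arcs incident to it. For $n\ge 6$ we prove the following.

1. For every graph $I$, a single-stop face that satisfies condition (A) or (B) of Section 4.1 has a minimal equation system made of the FMZ system and equations in the variables of the stop (Proposition 3). The polytope itself satisfies (A), so the FMZ result is a special case.
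2. Suppose that any three requests other than $r$ have two common incompatible requests that are compatible with $r$. Then *every* facet of the projection onto a stop of $r$ is a facet of the polytope. This holds for all $r$ in almost all graphs of any fixed density in $(0,1)$ (Corollary 1).
3. For every graph and every real weight vector, we write down the minimal equation system and the dimension of the face of a *predecessor inequality* (Proposition 4). Apart from variable bounds, this identifies all facets that involve only the load at a pickup and its entering arcs (Corollary 2).
4. Every nontrivial stable set facet on the requests compatible with $r$, whose tight sets form a connected hypergraph, lifts explicitly to facets (Proposition 6). Among the independent set incompatibility inequalities of FMZ, (37) and (40) define facets exactly for maximal cliques of size at least two. Their inequalities (38) and (39) define no facet other than a variable bound (Corollary 3).

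Section 2 discusses earlier work and Section 3 defines the polytope and its projections. Section 4 contains the results and Section 5 the conclusions.

We end with notation. The requests are $1,\dots,n$, and request $k$ has two *stops*, its pickup $k^+$ and its delivery $k^-$. The set of requests other than $k$ that are not adjacent to $k$ in $I$ is $\Gamma(k)$; they are *compatible* with $k$. Stable sets and cliques always refer to $I$. We write $\mathrm{STAB}(W)$ for the convex hull of the incidence vectors of the stable subsets of $W$, and $\alpha(I[W])$ for their maximum size. We abbreviate $S\cup\{k\}$, $S\setminus\{k\}$ and $\sum_{k\in S}w_k$ by $S+k$, $S-k$ and $w(S)$.

## 2. Literature review

Without incompatibilities, the pickup and delivery polytope in edge variables was studied by Ruland and Rodin (1997) and by Dumitrescu et al. (2010). The latter determined its dimension and several classes of facets. Balas, Fischetti and Pulleyblank (1995) treated the asymmetric traveling salesman polytope with precedence constraints. These polytopes have no on-board variables.

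FMZ is the closest work, and we know of no later polyhedral study of its model. It proves that its equations are valid, and refers to the thesis of Factorovich (2019) for the rest of the proof. We have not consulted that thesis. Our argument proves the completeness of the system anew for $n\ge6$, and uses the published result only for the independence of its equations.

Transferring facets from a graph polytope to a larger model is an established idea. Doignon, Fiorini and Joret (2008) relate facets of stable set and linear ordering polytopes. Moura, Leus and Yaman (2024) use coloring polytopes in scheduling with conflicts. Clique inequalities and lifting for stable sets go back to Padberg (1973).

The correspondence between a disjunction of polytopes and their Minkowski sum is the Cayley trick; see Huber, Rambau and Santos (2000) and, for integer programming, Vielma (2015). It lies behind Corollary 2. However, a facet of a projection need not be a facet of the original polytope; see Balas and Oosten (1998) for dimensions and facets under projection. Our main result supplies this step for PDPI.

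## 3. Formal definition and connection with the stable set problem

A *route* starts at the depot $s$, visits each stop once, and ends at the depot $t$. It visits $k^+$ before $k^-$, and its load is always a stable set. The variable $x_{u,v}$ equals 1 when $v$ immediately follows $u$. The variable $z_{k,v}$ equals 1 when $v$ lies strictly between $k^+$ and $k^-$.

As in FMZ, we discard the variables that precedence or incompatibility forces to zero. There remain:

- $x_{s,k^+}$, $x_{k^+,k^-}$ and $x_{k^-,t}$ for every $k$;
- $x_{k^-,l^+}$ for $k\ne l$;
- $x_{k^+,l^+}$, $x_{k^+,l^-}$, $x_{k^-,l^-}$, $z_{k,l^+}$ and $z_{k,l^-}$ for $l\in\Gamma(k)$.

Let $P_I$ be the convex hull of the routes; this is the polytope $P_{ITVMi}$ of FMZ. Put $\mathrm{in}(v)=\sum_u x_{u,v}$ and $\mathrm{out}(v)=\sum_u x_{v,u}$.

**Proposition 1** (FMZ, Proposition 3). *The following equations are valid for $P_I$:*

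$$\mathrm{in}(v)=1\quad(v\neq s),\qquad \mathrm{out}(v)=1\quad(v\ne t),\tag{1}$$

$$z_{k,l^+}+z_{l,k^+}=z_{k,l^-}+z_{l,k^-}\qquad(l\in\Gamma(k)),\tag{2}$$

$$z_{k,l^+}=x_{k^+,l^+}\qquad(\Gamma(k)=\{l\}),\tag{3}$$

$$z_{k,l^+}+x_{k^+,l^-}=z_{k,l^-}+x_{l^+,k^-}\qquad(l\in\Gamma(k),\ \Gamma(k)\cap\Gamma(l)=\emptyset),\tag{4}$$

$$x_{k^+,l^+}+z_{k,m^-}=x_{m^-,k^-}+z_{k,l^+}\qquad(\Gamma(k)=\{l,m\},\ l<m,\ m\notin\Gamma(l)).\tag{5}$$

*They have the same span as the system $\Sigma$ numbered (21)–(27) in FMZ, which is a minimal equation system of $P_I$.*

The list (1)–(5) is a slightly redundant form of $\Sigma$. In particular, for $\Gamma(k)=\{l\}$, equation (4) is equivalent to equation (25) of FMZ modulo (1) and (3).

Fix a request $r$ and put $N=\Gamma(r)$. The *local variables* are $x_{p,r^+}$, $x_{r^+,q}$ and $z_{k,r^+}$. An equation or inequality is *local* if it uses no other variable.

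The local variables of a route record its *configuration* $(p,S,q)$. Here $p$ is the predecessor of $r^+$, $q$ is its successor, and $S$ is the set of other requests on board at $r^+$. The set $S\subseteq N$ is stable, and:

- $p$ is $k^+$ with $k\in S$, or $k^-$ with $k\notin S+r$ and $S+k$ stable, or $s$ if $S=\emptyset$;
- $q$ is $r^-$, or $k^-$ with $k\in S$, or $k^+$ with $k\in N\setminus S$ and $S+k$ stable;
- $(p,q)\ne(k^-,k^+)$ for every $k$.

A triple with these properties *involves* a request $k\ne r$ if $k\in S$ or if $p$ or $q$ is a stop of $k$. Otherwise it *avoids* $k$.

A *block* of the triple is a sequence of the stops of $r$ and of the involved requests. It lists first the pickups other than $p,r^+,q$ in any order, then $p,r^+,q$, and then the remaining deliveries in any order. We omit $p$ if $p=s$. A block followed by the *direct trips* $k^+k^-$ of the avoided requests forms a route, so all these triples are configurations. If $p\neq s$, the block and the direct trips can be arranged in any order without changing the configuration.

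Let $L_r$ be the convex hull of the configurations, that is, the projection of $P_I$ onto the local variables. Its further projection onto the variables $z_{k,r^+}$ is $\mathrm{STAB}(N)$. For a set $\Phi$ of configurations, let $F(\Phi)$ be the convex hull of the routes with configuration in $\Phi$. The face defined by a valid local inequality is $F(\Phi)$, where $\Phi$ is its set of tight configurations.

Reversing routes while exchanging $k^+$ with $k^-$ and $s$ with $t$ is a symmetry of $P_I$. Hence every result below has a counterpart at $r^-$.

## 4. Polyhedral analysis

Throughout this section $n\ge6$.

### 4.1. Minimal equation system of a face

We start with a standard fact about Hamiltonian paths.

**Proposition 2.** *Give a weight to each ordered pair of distinct objects from a finite set with at least two elements. If the sum of the weights of consecutive pairs is the same for every ordering of the set, then all the weights are equal.*

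*Proof.* Compare the rotations of an ordering of the $m$ objects. Each omits one arc of the same cycle, so all arcs of this cycle have equal weight. The common sum is therefore $m-1$ times the weight of the first pair, and any pair can come first. ∎

We consider two conditions on a set $\Phi$ of configurations.

**(A)** $\Phi$ contains every configuration with $p=s$. For each $k\neq r$, some route in $F(\Phi)$ has first stop $k^+$. Some route in $F(\Phi)$ has last stop $r^-$.

**(B)** Both of the following hold.

- **(B1)** Let $l\ne r$. Let $X$ consist of at most two deliveries, or of the two stops of a request in $\Gamma(l)-r$. Then some configuration in $\Phi$ avoids $l$ and has $p,q\notin X\cup\{s,r^-\}$.
- **(B2)** Either $\Phi$ contains a configuration with $p=s$, or any two requests other than $r$ are avoided by a common configuration in $\Phi$.

**Proposition 3** (main result). *Let $n\geq6$, let $I$ be any graph, and let $\Phi$ satisfy (A) or (B). Then every equation valid for $F(\Phi)$ is a linear combination of (1)–(5) and a local equation valid for $\Phi$.*

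*Consequently, $\Sigma$ together with any minimal set of local equations that cuts $\operatorname{aff}\Phi$ out of $\operatorname{aff}L_r$ is a minimal equation system of $F(\Phi)$, and*

$$\dim P_I-\dim F(\Phi)=\dim L_r-\dim\operatorname{aff}\Phi .$$

*Proof.* Write $F=F(\Phi)$, and let

$$f=\sum a(u,v)\,x_{u,v}+\sum b(k,v)\,z_{k,v}$$

be constant on $F$. We modify $f$ by multiples of the linear parts of (1)–(5) until it is local.

**Step 1: normalization.** We show that we may assume

$$a(k^+,k^-)=a(k^-,t)=0\quad(k\ne r),\qquad a(k^-,l^+)=0\quad(l\notin\{k,r\}),\tag{6}$$

and, under (B), also

$$a(r^-,t)=0,\qquad a(s,l^+)=0\quad(l\neq r).\tag{7}$$

Suppose (A) holds. Use $\mathrm{in}(l^+)$ and $\mathrm{out}(k^-)$ to obtain $a(r^-,l^+)=a(k^-,t)=0$ for $k,l\ne r$. The set $F$ contains $s\,r^+r^-$ followed by the other direct trips in any order. By Proposition 2, $a(k^-,l^+)$ has a common value $\gamma$ for distinct $k,l\neq r$. Add $\gamma\big(\mathrm{out}(r^-)-\sum_{l\ne r}\mathrm{in}(l^+)\big)$ to $f$.

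Suppose (B) holds. Use (1) to obtain $a(s,l^+)=a(k^-,t)=0$ for all $k,l$, and put $\gamma_l=a(r^-,l^+)$ for $l\ne r$. Given distinct $k,l\ne r$, take a configuration $(p,S,q)$ from (B1) with $X=\{k^-\}$. Apply Proposition 2 to one of its blocks and the direct trips of the avoided requests. All arcs joining these pieces have the same coefficient.

This coefficient equals $a(l^-,v)$, where $v$ is the first stop of the block. So it does not depend on the order of the final deliveries. Since $r^-$ can come last, it equals $\gamma_l$ for every block of the configuration.

The request $k$ is either avoided or can be delivered last in the block. Hence $a(k^-,l^+)=\gamma_l$, and this holds for all distinct $k,l\neq r$. Similarly, any $j\notin\{l,r\}$ with $j^+\notin\{p,q\}$ is either avoided or can be picked up first. Hence $\gamma_j=a(l^-,j^+)=\gamma_l$.

Each value $\gamma_l$ is thus shared by at least $n-3$ of the $n-1$ requests other than $r$. Since $2(n-3)>n-1$, there is a single value $\gamma$. Add $\gamma\big(\mathrm{out}(s)-\sum_{l\ne r}\mathrm{in}(l^+)\big)$ to $f$.

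In both cases, use $\mathrm{out}(k^+)$ to obtain $a(k^+,k^-)=0$ for $k\neq r$. This completes the normalization.

**Step 2: relations among the coefficients.** For $l\in\Gamma(k)$, define

$$D_{kl}=a(l^-,k^-),\qquad B_{kl}=b(k,l^-),\qquad \sigma_{kl}=b(k,l^+)+b(k,l^-),$$

$$\theta_{kl}=D_{kl}+B_{kl}-D_{lk}-B_{lk}=-\theta_{lk}.$$

Let $l\ne r$, and let $Q$ be a stable set of one or two requests other than $l$. The set $Q$ may contain $r$. There is an initial segment of a route that contains $r^+$, does not contain $l^+$, ends with load $Q$, and has all its completions in $F$.

To construct it under (A), begin with $s\,r^+$. Under (B), apply (B1) with the deliveries of $Q$ as $X$, and begin with $s$ and the part of a block up to $q$. In either case, next deliver every request on board outside $Q$, and then pick up the missing members of $Q$.

We continue this segment in two ways that begin with the same stop and complete the requests in $Q+l$. The remaining requests follow as direct trips in a fixed order. The arc just after the compared part has coefficient zero. Under (B) this follows from (6) and (7). Under (A) it follows from (6), because at most four requests have been served and so the arc does not enter $t$.

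For $l\in\Gamma(k)$, take $Q=\{k\}$ and compare $l^+k^-l^-$ with $l^+l^-k^-$. We get $a(l^+,k^-)+B_{lk}+D_{lk}=B_{kl}+D_{kl}$, that is,

$$a(l^+,k^-)=\theta_{kl}\qquad(l\neq r).\tag{8}$$

For distinct $l,m\in\Gamma(k)$, take $Q=\{k,m\}$ and compare $m^-l^+l^-k^-$ with $m^-k^-l^+l^-$. We get

$$\sigma_{kl}+D_{kl}=D_{km}\qquad(l\ne r).\tag{9}$$

Now let $k,l,m$ be pairwise compatible, and take $Q=\{k,m\}$. Comparing $l^+m^-k^-l^-$ with $l^+m^-l^-k^-$ gives

$$\theta_{kl}=D_{km}-D_{lm}.\tag{10}$$

Comparing $l^+k^-l^-m^-$ with $l^+l^-k^-m^-$ gives $a(l^+,k^-)-\theta_{kl}+D_{ml}-D_{mk}=0$. By (8),

$$D_{ml}=D_{mk}.\tag{11}$$

Relations (10) and (11) are unchanged when $k$ and $l$ are exchanged. They therefore hold for all pairwise compatible triples, including those with $l=r$.

**Step 3: elimination.** We now add multiples of (2)–(5) and of $\mathrm{out}(k^+)-\mathrm{in}(k^-)$. This changes none of the coefficients in (6) and (7), so Step 2 remains applicable after each operation.

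(i) *We make all $D_{kl}$ zero.* Fix $k$. We first arrange that $D_{km}$ is independent of $m\in\Gamma(k)$.

If $|\Gamma(k)|\ge3$, then by (9) $D_{km}$ is constant on $\Gamma(k)-l$ for each $l\in\Gamma(k)-r$. There are at least two such sets, and any two of them intersect and cover $\Gamma(k)$. If $\Gamma(k)$ consists of two compatible requests, use (11). If it consists of two incompatible requests, add a suitable multiple of (5), which contains exactly one arc between deliveries.

A multiple of $\mathrm{out}(k^+)-\mathrm{in}(k^-)$ now makes the common value zero. These operations do not affect $D_{jm}$ for $j\ne k$.

(ii) *We make $\sigma_{kl}=0$ for $l\ne r$.* This follows from (9) unless $\Gamma(k)=\{l\}$. In that case use (3), which leaves $D$ unchanged.

(iii) *We make all $\theta_{kl}$ zero.* This follows from (10) if $\Gamma(k)\cap\Gamma(l)\neq\emptyset$. Otherwise use (4), which changes $\theta_{kl}$ and leaves $D$, $\sigma$ and the values of $\theta$ on other pairs unchanged.

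(iv) *We make all $B_{kl}$ zero.* At this point $B_{kl}=B_{lk}$. Use (2), which shifts both equally and leaves $D$, $\sigma$ and $\theta$ unchanged.

By (ii), (iv) and (8), we also have $b(k,l^+)=a(l^+,k^-)=0$ for $l\ne r$. The only nonlocal coefficients that can still be nonzero are $a(k^+,l^+)$ with $k,l\ne r$ and, under (A), $a(s,k^+)$ with $k\ne r$ and $a(r^-,t)$.

**Step 4: arcs between pickups.** Let $k,l\neq r$ be compatible, and suppose some configuration in $\Phi$ avoids both. After one of its blocks, compare $k^+l^+l^-k^-$ with $k^+k^-l^+l^-$. This gives $a(k^+,l^+)=0$.

This settles all pairs under (A) and under the second alternative of (B2). It also does so if $(s,\emptyset,r^-)\in\Phi$.

Otherwise $(s,\emptyset,j^+)\in\Phi$ for some $j\in N$, and only the pairs $\{j,k\}$ with $k\in\Gamma(j)-r$ remain. Apply (B1) with $l=j$ and $X=\{k^+,k^-\}$. If the resulting configuration avoids $k$, we are done.

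If it does not, then $k\in S\subseteq N$, and a block can start with $k^+$. Replacing this stop by $k^+j^+j^-$ or by $j^+k^+j^-$ gives $a(k^+,j^+)=a(j^+,k^+)$. Since $r,j,k$ are pairwise compatible, we can also compare

$$s\,r^+j^+k^+k^-j^-r^-\cdots\qquad\text{with}\qquad s\,r^+j^+j^-r^-k^+k^-\cdots .$$

This gives $a(j^+,k^+)=0$. Under (B), $f$ is now local.

**Step 5: arcs at the depots, under (A).** Take a route in $F$ with last stop $r^-$. If the stop before $r^-$ is neither $r^+$ nor $q$, it is a delivery, and we exchange it with $r^-$. Otherwise the configuration involves at most two requests. We then remove an avoided request that is not the first one picked up, and append it as a direct trip.

Either change preserves the configuration and the first stop, and $r^-$ is no longer last. Hence $a(r^-,t)=0$.

For $k\ne r$, take a route in $F$ with first stop $k^+$. Its configuration has $p\ne s$. Every $j\neq r$ with $j^+\notin\{p,q\}$ can be picked up first in a route with this configuration. Thus $a(s,j^+)=a(s,k^+)$ for at least $n-3$ requests $j\neq r$. As in Step 1, all these coefficients are equal. A multiple of $\mathrm{out}(s)$ removes them, and $f$ is local.

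**Conclusion.** The projection maps $P_I$ onto $L_r$. Composition with it therefore embeds the affine functions on $\operatorname{aff}L_r$ into those on $\operatorname{aff}P_I$. We have shown that the functions vanishing on $F$ are exactly the images of those vanishing on $\Phi$. This gives the dimension formula and, with Proposition 1, the minimality. ∎

Some hypothesis on $\Phi$ is needed. For $k\in N$, the face of the valid inequality $z_{k,r^+}+x_{k^-,r^+}+x_{r^+,k^+}\le1$ satisfies $x_{r^-,k^+}=0$. This equation is not local modulo (1)–(5), because routes with configuration $(s,\emptyset,r^-)$ take both values of $x_{r^-,k^+}$.

### 4.2. Single-stop facets for almost all graphs

**Corollary 1.** *Suppose that for any three requests other than $r$, at least two requests of $N$ are incompatible with all three. Then a local inequality defines a facet of $P_I$ if and only if it defines a facet of $L_r$.*

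*If each edge of $I$ is present independently with a fixed probability $\rho\in(0,1)$, the hypothesis holds for all $r$ with probability tending to 1.*

*Proof.* Taking preimages preserves strict inclusions between faces. So a local inequality that defines a facet of $P_I$ defines one of $L_r$.

Conversely, let $\Phi$ be the set of configurations on a facet of $L_r$. Fix three requests other than $r$, and let $i,j\in N$ be incompatible with all three. The faces $x_{r^+,i^-}=0$ and $x_{r^+,j^-}=0$ of $L_r$ are proper and distinct, as $(i^+,\{i\},i^-)$ and $(j^+,\{j\},j^-)$ show. The facet cannot lie in both. So we may assume that $\Phi$ contains some $(p,S,i^-)$.

Then $i\in S$ and $p\ne s$. Every other involved request is compatible with $i$, so the configuration avoids the three given requests. This proves (B), and Proposition 3 applies.

In the random graph, fix $r$ and three other requests. Each remaining request is suitable independently with probability $\pi=(1-\rho)\rho^3$. A union bound shows that the hypothesis fails for some $r$ with probability at most $n^5(1-\pi)^{n-5}$. ∎

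### 4.3. Predecessor inequalities

From now on $I$ is again arbitrary. Let $w\in\mathbb R^N$. For $k\ne r$, let $\alpha_k$ be the maximum weight of a stable subset of $N\cap\Gamma(k)$. Let $\mathcal S_k$ be the family of sets attaining this maximum. The **predecessor inequality** is

$$\sum_{k\in N}w_kz_{k,r^+}\le\sum_{k\in N}(w_k+\alpha_k)\,x_{k^+,r^+}+\sum_{k\ne r}\alpha_k\,x_{k^-,r^+}.\tag{12}$$

It is valid, because the coefficient of each $x_{p,r^+}$ is the largest weight of a load allowed by $p$. Its tight configurations are $(s,\emptyset,q)$, $(k^+,S+k,q)$ and $(k^-,S,q)$, with $S\in\mathcal S_k$ and any admissible $q$.

Put $N'=\{l\in N:\Gamma(l)\ne\{r\}\}$, and define

$$C(w)=\{c\in\mathbb R^N:\ c=0\text{ outside }N',\ \ c(S)\text{ is constant on }\mathcal S_k\text{ for each }k\ne r\}.$$

For $c\in C(w)$, denote the value on $\mathcal S_k$ by $c[k]$.

**Proposition 4.** *For every $I$, $r$ and $w\in\mathbb R^N$, a minimal equation system of the face defined by (12) consists of $\Sigma$ and*

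$$\sum_{k\in N}c_kz_{k,r^+}=\sum_{k\in N}(c_k+c[k])\,x_{k^+,r^+}+\sum_{k\ne r}c[k]\,x_{k^-,r^+},\tag{13}$$

*where $c$ runs through a basis of $C(w)$. The face has dimension $\dim P_I-\dim C(w)$.*

*Proof.* We check (A). All configurations with $p=s$ are tight. For $S\in\mathcal S_k$, a block of $(k^-,S,r^-)$ can start with $k^+$. If $k\in N$, a block of $(k^+,S+k,k^-)$ can end with $r^-$. If $N=\emptyset$, every route is tight. Hence Proposition 3 applies, and it suffices to study local equations.

Using the two degree equations at $r^+$, write a local equation as a condition on configurations:

$$c(S)=\lambda(p)+\mu(q),\qquad \mu(r^-)=0.\tag{14}$$

By (3), we may assume that $c=0$ outside $N'$. Every successor $q$ occurs in a tight configuration $(p,S,q)$, and then $(p,S,r^-)$ is tight too. Hence $\mu=0$.

The list of tight configurations now gives $\lambda(s)=0$, and $\lambda(k^-)=c(S)$ and $\lambda(k^+)=c_k+c(S)$ for all $S\in\mathcal S_k$. So $c\in C(w)$ and the equation is (13). Conversely, (13) holds on the face for each $c\in C(w)$.

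For independence, suppose that (13) holds on all of $P_I$. The configuration $(k^-,\emptyset,r^-)$ gives $c[k]=0$. For $l\in N'$, choose $k\in\Gamma(l)-r$. Then $(k^-,\{l\},r^-)$ gives $c_l=0$. Thus $c=0$. ∎

For $w=0$, the face is $P_I$ and $C(0)=\{0\}$. This is the result of FMZ.

**Corollary 2.** *Let $M_r=\sum_{k\ne r}\mathrm{STAB}(N\cap\Gamma(k))\subseteq\mathbb R^{N'}$ be the Minkowski sum. Inequality (12) defines a facet of $P_I$ if and only if the restriction of $w$ to $N'$ is an outer normal of a facet of $M_r$.*

*Every facet of $P_I$ defined by an inequality in the variables $z_{k,r^+}$ and $x_{p,r^+}$ alone is of this kind, or is defined by a bound $x_{p,r^+}\ge0$.*

*Proof.* The polytope $M_r$ contains the origin and all unit vectors, so it is full-dimensional. Its face maximizing $w$ is $\sum_k\operatorname{conv}\mathcal S_k$. The orthogonal complement of the direction space of this face is $C(w)$. The first claim follows from Proposition 4.

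For the second, use $\mathrm{in}(r^+)=1$ to write the inequality as $\sum w_kz_{k,r^+}\le\sum\lambda(p)x_{p,r^+}$. By validity, each $\lambda(p)$ is at least the corresponding coefficient in (12). If one is larger, the facet lies in the proper face $x_{p,r^+}=0$ and so equals it. ∎

### 4.4. Successor inequalities

For $w\in\mathbb R^N$, define

$$h(q)=\max w(S),\qquad g(p)=\max\,\big(w(S)-h(q)\big).$$

The maxima run over the configurations with successor $q$ and with predecessor $p$, respectively. In particular, $h(k^+)=\alpha_k$, $h(k^-)=w_k+\alpha_k$ and $g\le0$. The **successor inequality**

$$\sum_{k\in N}w_kz_{k,r^+}\le\sum_q h(q)\,x_{r^+,q}+\sum_p g(p)\,x_{p,r^+}\tag{15}$$

is valid by construction. Every configuration with $w(S)=h(q)$ is tight, and every $p$ occurs in some tight configuration.

**Proposition 5.** *Suppose that $I[N]$ has an edge and that $w_l\le0$ for each isolated vertex $l$ of $I[N]$. Then the tight configurations of (15) satisfy (B). Hence Proposition 3 gives the minimal equation system of this face.*

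*Proof.* Condition (B2) holds because $p=s$ occurs in a tight configuration. Fix $l\neq r$ and, optionally, a request $k\in\Gamma(l)-r$. We claim that there are $i\in N\setminus\{l,k\}$ and $S\in\mathcal S_i$ with $l\notin S$.

If $l\in N$ has an incompatible request in $N$, take it as $i$. Otherwise take as $i$ an end of an edge of $I[N]$ other than $k$. In this case either $l\notin N$, or $w_l\le0$ and $l$ can be deleted from any member of $\mathcal S_i$. This proves the claim.

If $X=\{k^+,k^-\}$, the tight configuration $(i^+,S+i,i^-)$ is as required by (B1).

If $X$ consists of at most two deliveries, use $(p,S,i^+)$. When $S\neq\emptyset$, let $p$ be the pickup of a member of $S$. When $S=\emptyset$, let $p=j^-\notin X$ with $j\notin\{r,i,l\}$, which is possible since $n\geq6$. ∎

### 4.5. Independent set incompatibility inequalities

Let $\sum_{k\in N}w_ky_k\le\alpha$ define a facet of $\mathrm{STAB}(N)$ other than a bound $y_k\geq0$ or $y_k\le1$. Let $\mathcal T$ be its family of tight stable sets.

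Then $w\ge0$ and $\alpha>0$. Each $k\in N$ belongs to some member of $\mathcal T$ but not to all of them. It follows that $\alpha_k=\alpha-w_k$ for $k\in N$, and that isolated vertices of $I[N]$ have weight zero. Also $I[N]$ has an edge, since otherwise $\mathrm{STAB}(N)$ is a cube. Thus Proposition 5 applies.

Modulo (1), inequalities (12) and (15) become

$$\sum_{k\in N}w_k(z_{k,r^+}+x_{k^-,r^+})+\alpha\,x_{s,r^+}+\sum_{k\notin N+r}(\alpha-\alpha_k)\,x_{k^-,r^+}\le\alpha,\tag{16}$$

$$\sum_{k\in N}w_k(z_{k,r^+}+x_{r^+,k^+})+\big(\alpha-\max_k w_k\big)x_{s,r^+}+\sum_{k\ne r}\delta_k\,x_{k^-,r^+}\le\alpha.\tag{17}$$

Here $\alpha-\delta_k$ is the maximum weight of a stable subset of $N-k$ that contains at most one request incompatible with $k$.

**Proposition 6.** *If the hypergraph $(N,\mathcal T)$ is connected, then (16) and (17) define facets of $P_I$.*

*Proof.* Since $\mathrm{STAB}(N)$ is full-dimensional, a vector $c$ for which $c(T)$ is constant on $\mathcal T$ is a multiple of $w$. By connectivity, each $l\in N$ lies in a member of $\mathcal T$ with at least two elements. In particular $N'=N$.

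For $k\in N$ we have $\mathcal S_k=\{T-k:k\in T\in\mathcal T\}$. So any $c\in C(w)$ takes equal values on intersecting members of $\mathcal T$, and hence on all members. Therefore $C(w)$ is spanned by $w$, and Proposition 4 proves the claim for (16).

The face of (17) is proper, because $(s,\emptyset,r^-)$ is not tight. Consider an equation (14) valid on it. For $k\in T\in\mathcal T$, the tight configuration $(k^+,T,r^-)$ gives $c(T)=\lambda(k^+)$. By connectivity, $c$ is a multiple of $w$. After subtracting a multiple of (17), taken as an equation, we may assume $c=0$.

Then $\lambda(k^+)=0$, and $(k^+,T,k^-)$ gives $\mu(k^-)=0$. For distinct $k,l\in T$, the tight configuration $(k^+,T-l,l^+)$ gives $\mu(l^+)=0$. Thus $\mu=0$. Finally $\lambda=0$, because every $p$ occurs in a tight configuration. Proposition 5 completes the proof. ∎

For example, let $I$ be the cycle $1,2,3,4,5$ together with an isolated request $r$. The odd hole inequality gives the facet-defining inequalities

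$$\sum_{k=1}^5(z_{k,r^+}+x_{k^-,r^+})+2x_{s,r^+}\le2,\qquad \sum_{k=1}^5(z_{k,r^+}+x_{r^+,k^+})+x_{s,r^+}\le2 .$$

Proposition 4 also gives facets that do not come from facets of $\mathrm{STAB}(N)$. In this example, $w=(1,1,1,0,0)$ has $\dim C(w)=1$.

For a nonempty $W\subseteq N$, inequalities (37) and (39) of FMZ are

$$\sum_{k\in W}(z_{k,r^+}+x_{r^+,k^+})\le\alpha(I[W]),\tag{18}$$

$$\sum_{k\in W}(z_{k,r^+}+x_{k^-,r^+})\le\alpha(I[W]).\tag{19}$$

Their inequalities (40) and (38) are the reversals of (18) and (19), respectively.

**Corollary 3.** *Inequality (18) defines a facet of $P_I$ if and only if $W$ is an inclusion-maximal clique of $I[N]$ with $|W|\ge2$. Inequality (19) defines no facet, except possibly the face $x_{s,r^+}=0$.*

*Proof.* The face of (19) lies in the proper face $x_{s,r^+}=0$, which proves the second claim.

For necessity in the first claim, note that no route made only of direct trips is tight for (18). In each of the following cases, the face of (18) is strictly contained in a proper face.

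- If $\alpha(I[W])\ge2$, it is strictly contained in $x_{s,r^+}=0$.
- If $W=\{k\}$, it is strictly contained in $x_{r^-,k^+}=0$.
- If $W+k$ is a larger clique of $I[N]$, it is strictly contained in the face of (18) for $W+k$, as $(k^+,\{k\},r^-)$ shows.

For sufficiency, let $W$ be a maximal clique with $|W|\geq2$, and let $w$ be its incidence vector. Then (18) coincides with (17), and Proposition 5 applies. Take an equation (14) valid on the face. Subtract a multiple of (18), taken as an equation, so that $\lambda(s)=0$. Use (3) to make $c=0$ outside $N'$. We now evaluate the equation at tight configurations.

1. For $l\in W$, $(s,\emptyset,l^+)$ gives $\mu(l^+)=0$.
2. For $k\ne r$, choose $l\in W-k$. Then $(k^-,\emptyset,l^+)$ gives $\lambda(k^-)=0$.
3. For $l\in W\cap N'$, choose $k\in\Gamma(l)-r$. Then $(k^-,\{l\},r^-)$ gives $c_l=0$. So $c=0$ on $W$, and $(l^+,\{l\},r^-)$ gives $\lambda(l^+)=0$ for all $l\in W$.
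4. For $k\in N\setminus W$, maximality gives a compatible $l\in W$. Then $(l^+,\{k,l\},r^-)$ gives $c_k=0$, and $(l^+,\{l\},k^+)$ gives $\mu(k^+)=0$.
5. For $k\in N$, choose $T\in\mathcal T$ containing $k$. Then $(k^+,T,r^-)$ and $(k^+,T,k^-)$ give $\lambda(k^+)=\mu(k^-)=0$.

All coefficients vanish, so the face has codimension one. ∎

## 5. Conclusions

For $n\ge6$, the minimal equation system of the PDPI polytope extends to every single-stop face that satisfies (A) or (B). The only additional equations are those visible at the stop. For almost all incompatibility graphs of any fixed density, this identifies the single-stop facets with the facets of a polytope in $O(n)$ variables. For every graph, it yields explicit facets and shows how the independent set inequalities of FMZ can be strengthened.

Single-stop faces that satisfy neither condition are not classified here. Neither are inequalities that involve several stops, such as the coloring incompatibility subtour inequalities. We report no computations, and the effect of (12), (16) and (17) within Branch and Cut remains to be tested.
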